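# Strictly compactly Lipschitzian equations and the approximation property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $x+F(x)=y$ in a real Banach space $X$, where $F$ is everywhere strictly compactly Lipschitzian and has relatively compact range. If $X$ has the approximation property, then for a dense set of $y$ the solutions are finite in number and satisfy an error bound. If $X$ fails this property, there is such an $F$ for which *every* $y$ has uncountably many solutions, at least one of which violates the error bound. Under a stronger failure of the approximation property, which occurs in some subspaces of $\ell_p$ for $2<p<\infty$, we construct a strictly compactly Lipschitzian $F$, now unbounded, such that $I+F$ maps a closed hyperplane onto $X$.

*Mathematics Subject Classification.* 49J53, 46B28, 47J05, 58B15.

*Key words and phrases.* Strictly compactly Lipschitzian mapping, error bound, Sard–Smale theorem, approximation property.

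## 1. Preliminaries

Ngai, Luc and Théra [11] introduced strictly compactly Lipschitzian mappings in order to obtain chain rules and multiplier rules for constraints with values in infinite dimensional spaces. The class is modelled on integral operators, and in subdifferential calculus its members behave much like Lipschitzian mappings into $\mathbb R^n$. For equality constraints, the multiplier rule of [11, Theorem 4.6] requires an error bound, condition (4.11) of that paper. We ask how often this condition holds for an equation of the second kind
$$x+F(x)=y \tag{1.1}$$
with $F$ strictly compactly Lipschitzian. Does it hold at all solutions, for most right-hand sides $y$?

Three classical results suggest that it does. For a compact linear $F$ this follows from the Riesz theory. For $F$ of class $C^1$ on a separable space it follows from Smale's version of Sard's theorem [14]. For a Lipschitzian $F$ in finite dimensions it follows from the area formula (see [3], and [13] for parametric versions). None of these results involves the approximation property, and the counterexample of Kupka [8] to Sard's theorem concerns a mapping which is not Fredholm.

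We show that the answer is nevertheless positive exactly when the space has the approximation property (Theorem 4.4). The positive half is a Lyapunov–Schmidt reduction, so the main work is the converse. A quantitative form of the construction shows that even the easy case of Sard's theorem can fail: a Fredholm operator of negative index can become surjective after a strictly compactly Lipschitzian perturbation (Theorem 5.3). Earlier nonlinear characterizations of approximation properties, such as those of Godefroy and Kalton [4] and Jung [7], use Lipschitz-free spaces or Lipschitzian approximations of the identity. We know of none in terms of solution sets of equations.

Section 2 contains the positive results. Section 3 gives a method for superposing infinitely many folding maps. The characterization is proved in Section 4, and overdetermined equations are treated in Section 5. We first fix notation.

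Let $X\neq\{0\}$ be a real Banach space, $I$ its identity, $B_X$ its closed unit ball and $B(x,\delta)$ the closed ball of center $x$ and radius $\delta$. For $u\in X^*$ and $v\in X$, we write $u\otimes v$ for the operator $x\mapsto u(x)v$.

Following [11, Definition 3.1], $F$ is *strictly compactly Lipschitzian* at $\bar x$ if, whenever $x_n\to\bar x$ and $0\ne h_n\to0$, the quotients
$$\big(F(x_n+h_n)-F(x_n)\big)/\|h_n\| \tag{1.2}$$
have a norm convergent subsequence. Such an $F$ is Lipschitzian near $\bar x$.

Our examples lie in the smaller class $\mathcal C(X)$ of mappings $F:X\to X$ for which the set of all quotients $(F(x)-F(x'))/\|x-x'\|$ is relatively compact. These are the Lipschitz compact mappings of [6]. Each of them is a Lipschitzian mapping into a Banach space followed by a compact linear operator. Since $(I+F_1)\circ(I+F_2)=I+F_2+F_1\circ(I+F_2)$, the class $I+\mathcal C(X)$ is stable under composition.

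Put $H=I+F$. A solution $\bar x$ of (1.1) satisfies the *error bound* if, for some $c>0$,
$$\|H(x)-y\|\ge c\,d\big(x,H^{-1}(y)\big)\quad\text{for all $x$ near }\bar x. \tag{EB}$$
This is condition (4.11) of [11] for the mapping $H-y$. We call $\bar x$ *regular* if the stronger inequality $\|H(x)-y\|\ge c\|x-\bar x\|$ holds near $\bar x$.

The space $X$ has the *approximation property* if $I$ can be approximated uniformly on each compact set by operators of finite rank. For $0<r\le1$, we say that $X$ satisfies $(N_r)$ if there are $x_n^*\in X^*$ and $x_n\in X$ with
$$\sum_n\big(\|x_n^*\|\|x_n\|\big)^r<\infty,\qquad \sum_n x_n^*(x)x_n=0\ \ (x\in X),\qquad \sum_n x_n^*(x_n)\ne0. \tag{$N_r$}$$
This is the failure of the property $AP_r$ studied by Reinov [12]. Clearly $(N_r)$ implies $(N_s)$ for $r\le s\le 1$. By a theorem of Grothendieck [9, Theorem 1.e.4], $X$ fails the approximation property if and only if it satisfies $(N_1)$.

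**Lemma 1.1.** *Condition $(N_r)$ passes to closed subspaces of finite codimension.*

*Proof.* Let $\pi$ be a projection onto such a subspace $X_0$, and consider $x_n^*|_{X_0}$ and $\pi x_n$. The first two requirements are clear. For $R=\xi\otimes z$ we have $\sum x_n^*(Rx_n)=\xi\big(\sum x_n^*(z)x_n\big)=0$. Since $I-\pi$ has finite rank, $\sum x_n^*(\pi x_n)=\sum x_n^*(x_n)\neq0$. △

## 2. Finite dimensional reduction

We call $H$ *reducible* at $\bar x$ if $H=\Psi+G$ on a bounded open neighborhood $U$ of $\bar x$, where $\Psi$ is a bi-Lipschitzian homeomorphism of $U$ onto an open set and $G$ is Lipschitzian with values in a finite dimensional subspace $E_0\ne\{0\}$. For linear $H$, this corresponds to the Riesz decomposition into an isomorphism and an operator of finite rank.

**Proposition 2.1.** *If $X$ has the approximation property and $F:X\to X$ is strictly compactly Lipschitzian at $\bar x$, then $I+F$ is reducible at $\bar x$.*

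*Proof.* The set $K_0$ of all limits of sequences (1.2) is compact (see the proof of [11, Proposition 3.2]). Take $S$ of finite rank with $\|k-Sk\|\le1/4$ on $K_0$. Then $(I-S)F$ is $\frac12$-Lipschitzian on some open ball $U$ about $\bar x$. Otherwise a sequence (1.2) would converge to some $k\in K_0$ with $\|k-Sk\|\ge1/2$. We may assume that $F$ is Lipschitzian on $U$. By the contraction principle, $\Psi=I+(I-S)F$ and $G=SF$ are as required. △

**Proposition 2.2.** *Let $H$ be reducible at $\bar x$, with $U$ and $E_0$ as above. Let $E\supset E_0$ be a finite dimensional subspace and let $y_0\in X$. Then, for almost every $y\in y_0+E$, the equation $H(x)=y$ has finitely many solutions in $U$, all of them regular.*

*Proof.* It suffices to treat $J=H\circ\Psi^{-1}$ on the bounded open set $V=\Psi(U)$. This mapping is Lipschitzian and $J(z)-z\in E$. Thus, with $Y=y_0+E$, we have $J^{-1}(Y)=V\cap Y$.

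Let $J_Y:V\cap Y\to Y$ be the restriction of $J$. For measurable $A\subset V\cap Y$, the area formula [3, Section 3.3] gives
$$\int_Y\operatorname{card}\big(A\cap J^{-1}(y)\big)\,dy=\int_A|\det J_Y'(z)|\,dz.$$
Apply it to $A=V\cap Y$, and to the set where $J_Y'$ is undefined or singular. For almost every $y\in Y$, the set $J^{-1}(y)$ is then finite, and $J_Y$ has an invertible derivative at each $\bar z\in J^{-1}(y)$. Hence, for some $c>0$, we have $\|J(z')-y\|\ge c\|z'-\bar z\|$ for $z'\in Y$ near $\bar z$.

If $z\in X$ is near $\bar z$, then $z'=z-J(z)+y$ belongs to $Y$ and is near $\bar z$. Therefore
$$\|z-\bar z\|\le\|z-z'\|+c^{-1}\|J(z')-y\|\le\big(1+c^{-1}(1+\operatorname{Lip}J)\big)\|J(z)-y\|.\qquad △$$

**Corollary 2.3.** *Suppose that $F:X\to X$ has relatively compact range and that $I+F$ is reducible at every point. Then, for a dense set of $y$, equation (1.1) has finitely many solutions, all of them regular.*

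*Proof.* Given $y_0$, cover the compact set $y_0-\overline{F(X)}$ by finitely many neighborhoods $U_i$ as in the definition of reducibility, with associated subspaces $E_i$. For $y$ near $y_0$, all solutions lie in $\bigcup U_i$. Apply Proposition 2.2 with $E=\sum E_i$. △

## 3. Superposition of foldings

In this section $X$ satisfies $(N_r)$ for some $r\in(\frac12,1]$. We first rewrite this condition as a relation with positive coefficients between projections.

**Lemma 3.1.** *There are rank one projections $P_j=w_j\otimes v_j$ $(j\ge0)$ and numbers $a_j>0$ $(j\geq 1)$ such that $\|v_j\|=w_j(v_j)=\|w_0\|=1$, $v_j\to v_0$, $W:=\sup_j\|w_j\|<\infty$, $\sum a_j^r<\infty$, and*
$$\sum_{j\ge1}a_jP_j=-P_0. \tag{3.1}$$

*Proof.* A rank one operator of positive trace is a positive multiple of a projection. Moreover, every finite rank operator of positive trace is a finite sum of such operators. It suffices to check this for matrices. The closure of the convex cone generated by the rank one matrices of positive trace contains all rank one matrices of trace zero, hence all matrices of trace zero. This closure is therefore the half-space $\{\operatorname{tr}\ge0\}$, and the cone contains its interior.

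Choose $v_0,w_0$ of norm one with $w_0(v_0)=1$. In $(N_r)$, discard the zero terms and normalize so that $\sum x_n^*(x_n)=2$. Write $x_n^*\otimes x_n=\delta_n\,u_n\otimes k_n$ with $\|u_n\|=1$, $k_n\to0$, $\delta_n>0$ and $\sum\delta_n^r<\infty$. Put
$$Q_n^\pm=(w_0\pm u_n/2)\otimes(v_0\pm k_n).$$
Then $Q_n^++Q_n^-=2P_0+u_n\otimes k_n$, and $\frac14\le\operatorname{tr}Q_n^\pm\le2$ as soon as $\|k_n\|\le\frac16$. For every $N$,
$$-P_0=R_N+\sum_{n>N}\delta_n(Q_n^++Q_n^-),\qquad R_N:=\sum_{n\le N}x_n^*\otimes x_n-\Big(1+2\sum_{n>N}\delta_n\Big)P_0 .$$
Since $\operatorname{tr}R_N\to1$, the first paragraph applies to $R_N$ for large $N$. Normalizing the rank one terms gives the result. △

Write $e=v_0$, and let $K\subset B_X$ be the closed absolutely convex hull of the $v_j$. It is compact. A mapping $\varphi$ is *$K$-Lipschitzian with constant $L$* if
$$\varphi(x)-\varphi(x')\in L\|x-x'\|K\quad\text{for all }x,x'.$$
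Such mappings belong to $\mathcal C(X)$. The inclusion passes to pointwise limits. If it holds near each point with the same $L$, then it holds globally, as one sees by subdividing segments.

For a linear operator $B$, let $|B|$ be the least such constant, and put $[A]=1+|A-I|$. Then
$$\|A\|\le[A],\qquad A(K)\subset[A]K,\qquad [AA']\le[A][A']. \tag{3.2}$$

**Definition 3.2.** A *folding* consists of a mapping $h=I+\varphi$, where $\varphi:X\to K$ is $K$-Lipschitzian, a set $\Omega\subset X$, a bounded operator $S$ (its *linear part*) and a number $\gamma\in(0,1]$ (its *margin*), such that
$$h(x)=h(z)+S(x-z)\qquad(z\in\Omega,\ x\in B(z,\gamma)).$$
We use foldings of two kinds.

* A folding has *cost* $b\in\{0,1,2,\dots\}$ if for every $y\in X$ there is $\theta\in2^{-b}\mathbb Z\cap[0,1)$ with $y+\theta e\in h(\Omega)$. Thus cost $0$ means that $h(\Omega)=X$.
* A *doubling* is a folding equipped with a Lipschitzian function $\psi:X\to[0,1]$ which is identically $0$ or identically $1$ on each ball $B(z,\gamma)$, $z\in\Omega$, and which satisfies $h(\Omega\cap\{\psi=0\})=h(\Omega\cap\{\psi=1\})=X$.

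A folding has *constant* $L$ if $\varphi$ is $K$-Lipschitzian with constant $L$ and, for a doubling, $\psi$ is $L$-Lipschitzian. The *partial products* of a sequence of foldings are the operators $A_j=S_j\cdots S_1$, with $A_0=I$. For a finite sequence, the last of them is its *product*.

**Lemma 3.3.** *There is a doubling with linear part $I+3P_0$. For $j\ge1$ and $0<t\le1$, there is a folding of cost $0$ with linear part $I+tP_j$. All of them have constant $6W$.*

*Proof.* We take $h(x)=x+\tau(w_j(x))v_j$, where $\tau:\mathbb R\to[-1,1]$ is $1$-periodic and $6$-Lipschitzian. If $s+\tau(s)=w_j(y)$, then $x=y+(s-w_j(y))v_j$ satisfies $w_j(x)=s$ and $h(x)=y$. So the covering properties can be checked on the real line.

For the doubling, take $j=0$. Let $\tau(s)=3s$ for $|s|\le\frac13$, and let $\tau$ be affine on $[\frac13,\frac23]$. Put $\Omega=\{x:d(w_0(x),\mathbb Z)\le\frac14\}$ and $\gamma=\frac1{12}$. Let $\psi(x)$ be a $3$-Lipschitzian function of $w_0(x)$, with values in $[0,1]$, equal to the parity of $n$ on $[n-\frac13,n+\frac13]$. The function $s+\tau(s)$ maps $[n-\frac14,n+\frac14]$ onto $[n-1,n+1]$. These images cover $\mathbb R$ when $n$ runs through either parity class.

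For the second assertion, let $\tau(s)=ts$ for $|s|\le\frac12-\frac t8$, and let $\tau$ be affine on $[\frac12-\frac t8,\frac12+\frac t8]$, where its slope is $t-4$. Put $\Omega=\{x:d(w_j(x),\mathbb Z)\le\frac1{2+2t}\}$. Since $\frac1{2+2t}\le\frac12-\frac t4$, we can take $\gamma=t/(8W)$. The function $s+\tau(s)$ maps the interval of center $n$ and radius $\frac1{2+2t}$ onto $[n-\frac12,n+\frac12]$. △

In the next proposition, each doubling lets us prescribe one more binary digit of a solution. A folding of cost $b$ uses up $b$ of these digits.

**Proposition 3.4.** *Let $\sigma_1,\sigma_2,\dots$ be foldings with a common constant $L$ and margins $\gamma_j$, each designated either as a doubling or as a folding of cost $b_j$. Assume that:*

*(a) $M:=\sup_j[A_j]<\infty$;*

*(b) each $\sigma_j$ of cost $b_j$ is allotted $b_j$ earlier doublings, and no doubling is allotted twice;*

*(c) $\sigma_{j_1},\sigma_{j_2},\dots$, with $j_1<j_2<\cdots$, are doublings which are never allotted.*

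*Put $p_1=1$ and $p_{j+1}=\gamma_jp_j/(4M)$, and let $0<c_n\le p_{j_n}$. Then there are a $K$-Lipschitzian $F:X\to2K$ and a Lipschitzian $g:X\to\mathbb R$ such that the system*
$$x+F(x)=y,\qquad g(x)=\sum_n\iota_nc_n$$
*has a solution for every $y\in X$ and every $(\iota_n)\in\{0,1\}^{\mathbb N}$.*

*Proof.* We construct mappings $H_j=I+F_j$, functions $g_j$, decreasing sets $Z_j$ and, for each doubling $\sigma_i$, a function $D_i:X\to[0,1]$. They will have the following properties.

(i) On each ball $B(z,p_{j+1})$ with $z\in Z_j$, the mapping $H_j$ is affine with linear part $A_j$, the function $g_j$ is constant, and each $D_i$ with $i\le j$ is identically $0$ or identically $1$.

(ii) Let $y\in X$. Prescribe a digit $0$ or $1$ for each doubling $\sigma_i$, $i\le j$, which is not allotted to any of $\sigma_1,\dots,\sigma_j$. Then there is $z\in Z_j$ such that $H_j(z)=y$ and the $D_i(z)$ take the prescribed values.

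(iii) $F_j$ is $K$-Lipschitzian and $g_j$ is Lipschitzian, both with constant $(L+1)M+4$.

Start with $H_0=I$, $g_0=0$ and $Z_0=X$. Given stage $j-1$, put
$$\chi(x)=\min\big\{1,\max\{0,\,2-4d(x,Z_{j-1})/p_j\}\big\}.$$
If $\sigma_{i_1},\dots,\sigma_{i_b}$ are allotted to $\sigma_j$, put $\theta=\sum_{l=1}^b2^{-l}D_{i_l}$. If nothing is allotted to $\sigma_j$, put $\theta=0$. Define
$$u(x)=p_j^{-1}H_{j-1}(x)+\theta(x)e,\qquad H_j=H_{j-1}+p_j\,\chi\cdot(\varphi_j\circ u),\qquad Z_j=Z_{j-1}\cap u^{-1}(\Omega_j).$$
If $\sigma_j$ is a doubling, put $D_j=\psi_j\circ u$. Let $g_j=g_{j-1}+c_n\chi D_j$ if $j=j_n$, and $g_j=g_{j-1}$ otherwise. Wherever $\chi=1$, we have
$$H_j=p_j\,(h_j\circ u-\theta e). \tag{3.3}$$

To check (i), let $z\in Z_j$ and $x\in B(z,p_{j+1})$. Then $\chi(x)=1$ and $\theta(x)=\theta(z)$. Moreover $u(x)-u(z)=p_j^{-1}A_{j-1}(x-z)$ has norm at most $\gamma_j$. Now (i) follows from (3.3) and Definition 3.2.

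To check (ii), suppose first that $\sigma_j$ is a doubling. Choose $\omega\in\Omega_j$ with $h_j(\omega)=y/p_j$ and with the prescribed value of $\psi_j(\omega)$. Stage $j-1$ provides $z\in Z_{j-1}$ with $H_{j-1}(z)=p_j\omega$ and with the other prescribed digits.

Suppose next that $\sigma_j$ has cost $b$. Choose $\theta_0\in2^{-b}\mathbb Z\cap[0,1)$ and $\omega\in\Omega_j$ with $h_j(\omega)=y/p_j+\theta_0e$. The digits allotted to $\sigma_j$ can still be prescribed at stage $j-1$. Hence there is $z\in Z_{j-1}$ with $\theta(z)=\theta_0$, with $H_{j-1}(z)=p_j(\omega-\theta_0e)$, and with the other prescribed digits. In both cases $u(z)=\omega$, so $z\in Z_j$, and $H_j(z)=y$ by (3.3).

It suffices to check (iii) locally. Near a point with $d(x,Z_{j-1})>p_j/2$, nothing has changed. Any other point is interior to a ball $B(z,p_j)$ with $z\in Z_{j-1}$. On this ball $F_{j-1}$ is $K$-Lipschitzian with constant $|A_{j-1}-I|\le M$, while $g_{j-1}$ and $\theta$ are constant. Also, $u$ is $M/p_j$-Lipschitzian there, and $\chi$ is $4/p_j$-Lipschitzian. The added terms therefore have constant at most $LM+4$. This completes the induction.

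The mapping $F_j-F_{j-1}$ takes values in $p_jK$, we have $|g_j-g_{j-1}|\le p_j$, and $\sum p_j\le2$. Hence $F_j\to F$ and $g_j\to g$ uniformly, and the limits have the stated regularity. Given $y$ and $(\iota_n)$, property (ii) yields $z_j\in Z_j$ with $H_j(z_j)=y$ and $D_{j_n}(z_j)=\iota_n$ for $j_n\le j$. All the cut-off functions used up to stage $j$ equal $1$ on $Z_j$, so $g_j(z_j)=\sum_{j_n\le j}\iota_nc_n$. The points $z_j$ lie in the compact set $y-2K$, and any cluster point solves the system. △

## 4. A characterization of the approximation property

A doubling multiplies the slope in the direction $e$ by $4$. To keep the partial products bounded, we have to undo this expansion without losing solutions. The foldings of cost $0$ in Lemma 3.3 are themselves expansions. Relation (3.1) nevertheless allows their products to approximate a contraction in the direction $e$, by the argument of the Lie–Trotter product formula.

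Keep the notation of Section 3, and put
$$\nu(B)=\inf\Big\{\sum_{i=1}^\infty\|u_i\|^r:\ B=\sum_{i=1}^\infty u_i\otimes k_i,\ u_i\in X^*,\ k_i\in K\Big\}.$$
The function $\nu$ is subadditive and $|B|^r\le\nu(B)$. By (3.2),
$$\nu(ABC)\le[A]^r\,\nu(B)\,\|C\|^r. \tag{4.1}$$
In particular $\nu(BC)\le\nu(B)\nu(C)$. By a *loop* we mean the doubling of Lemma 3.3 followed by finitely many of the foldings of cost $0$ of that lemma.

**Lemma 4.1.** *Assume $(N_r)$ with $\frac12<r\le1$. There is $M_*$ such that, for every $\varepsilon>0$, some loop has product $I+B$ with $\nu(B)<\varepsilon$, and all its partial products satisfy $[A]\le M_*$.*

*Proof.* Put $a=W\sum a_j$ and $\alpha=\sum(Wa_j)^r$. Let $t=1-4^{-1/n}\le2/n$, where $n$ is so large that $ta_j\le1$ for all $j$. Choose $m$ with $\sum_{j>m}(Wa_j)^r\le t^r$, and set
$$T=(I+ta_mP_m)\cdots(I+ta_1P_1),\qquad V=I-tP_0 .$$
By (3.1), $V=I+t\sum_{j\ge1}a_jP_j$. Expanding the product defining $T$, we obtain
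$$\nu(T-V)\le\sum_{l\ge2}\frac{(t^r\alpha)^l}{l!}+t^r\sum_{j>m}(Wa_j)^r=O(n^{-2r}).$$
For $0\le l\le n$ we have $[T^l]\le\exp(2a)$ and $\|V^l\|\le2$. The identity
$$T^n-V^n=\sum_{l=0}^{n-1}T^l(T-V)V^{n-1-l}$$
and (4.1) give $\nu(T^n-V^n)=O(n^{1-2r})$, which tends to $0$.

Consider the doubling followed by the $nm$ foldings corresponding to the factors of $T^n$. Since $V^n(I+3P_0)=I$, its product is $I+(T^n-V^n)(I+3P_0)$. Its partial products satisfy $[A]\le M_*:=4\exp(2a)$. It remains to take $n$ large. △

Let $H\in I+\mathcal C(X)$ and let $g:X\to\mathbb R$ be Lipschitzian. We say that the pair $(H,g)$ *attains* a set $C\subset\mathbb R$ if the range of $x\mapsto(H(x),g(x))$ contains $X\times C$.

**Proposition 4.2.** *Suppose that $X$ fails the approximation property. Then some pair $(I+F,g)$, where $F\in\mathcal C(X)$ has relatively compact range, attains an uncountable set $C\subset[0,\infty)$ which accumulates at $0$.*

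*Proof.* Take $r=1$, and concatenate loops given by Lemma 4.1 for $\varepsilon=2^{-n}$, $n\ge1$. By (3.2), the partial products satisfy $[A]\le M_*\prod(1+2^{-n})$. No doubling has to be allotted. Apply Proposition 3.4 with $c_n=p_{j_n}$, where $j_n$ is the index of the $n$-th doubling. Since $c_{n+1}\le c_n/4$, distinct digit sequences give distinct sums $\sum\iota_nc_n$. Let $C$ be the set of these sums. △

**Theorem 4.3.** *Suppose that $X$ fails the approximation property. Then there is $F\in\mathcal C(X)$ with relatively compact range such that, for every $y\in X$, equation (1.1) has uncountably many solutions, at least one of which violates* (EB).

*Proof.* The statement is invariant under equivalent renorming, so let $X=X_0\times\mathbb R$ with the maximum norm. By Lemma 1.1, Proposition 4.2 applies to $X_0$. It yields $H_0=I+F_0$, $g$ and $C$.

Choose pairwise distinct points $c_{n,l}\in C\cap(0,1/n)$, for $n\ge1$ and $0\le l<n$. They accumulate only at $0$. Hence there are $\rho_n\in(0,1)$ such that the intervals $[c_{n,l}-2\rho_n,c_{n,l}+2\rho_n]$ are pairwise disjoint and do not contain $0$. Let $\beta(s)=\min\{1,\max\{0,2-|s|\}\}$. Let $\tau$ be $1$-periodic and Lipschitzian, with $\tau(s)=-s$ for $|s|\le\frac14$. Put
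$$\kappa(c,t)=\sum_{n,l}\rho_n\,\beta\Big(\frac{c-c_{n,l}}{\rho_n}\Big)\,\tau\Big(\frac t{\rho_n}-\frac ln\Big).$$
The terms have disjoint supports and are uniformly bounded and uniformly Lipschitzian. Thus $\kappa$ is bounded and Lipschitzian, and $\kappa(0,\cdot)=0$. For $t^*\in\rho_n(l/n+\mathbb Z)$, we have
$$t+\kappa(c,t)=t^*\qquad\text{if } |c-c_{n,l}|\le \rho_n\text{ and }|t-t^*|\le \rho_n/4. \tag{4.2}$$
Define $F(x,t)=\big(F_0(x),\kappa(g(x),t)\big)$ and $H=I+F$. Then $F$ belongs to $\mathcal C(X)$ and has relatively compact range.

Fix $(y,s)\in X$. For each $c\in C$ there is $x$ with $H_0(x)=y$ and $g(x)=c$. By the intermediate value theorem, there is also $t$ with $t+\kappa(c,t)=s$. So $H^{-1}(y,s)$ is uncountable.

For each $n$, choose $t_n\in(\rho_n/n)\mathbb Z$ with $0<|t_n-s|\le \rho_n/n$. Let $0\le l<n$ satisfy $t_n\in\rho_n(l/n+\mathbb Z)$, and choose $x_n$ with $H_0(x_n)=y$ and $g(x_n)=c_{n,l}$. A subsequence of $x_n=y-F_0(x_n)$ converges to some $\bar x$. Then $H_0(\bar x)=y$ and $g(\bar x)=0$, so $(\bar x,s)$ is a solution.

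Put $\lambda=\max\{4,\operatorname{Lip}g\}$. By (4.2), the second component of $H$ equals $t_n\neq s$ on the ball of center $(x_n,t_n)$ and radius $\rho_n/\lambda$. Consequently
$$\|H(x_n,t_n)-(y,s)\|\le \frac{\rho_n}{n},\qquad d\big((x_n,t_n),H^{-1}(y,s)\big)\ge \frac{\rho_n}{\lambda}.$$
Thus (EB) fails at $(\bar x,s)$. △

This leads to our main result.

**Theorem 4.4.** *For a real Banach space $X\neq\{0\}$, the following assertions are equivalent.*

*(a) $X$ has the approximation property.*

*(b) $I+F$ is reducible at $\bar x$ whenever $F:X\to X$ is strictly compactly Lipschitzian at $\bar x$.*

*(c) If $F:X\to X$ is everywhere strictly compactly Lipschitzian and has relatively compact range, then for a dense set of $y$ equation (1.1) has finitely many solutions, all of them regular.*

*(d) For each $F\in\mathcal C(X)$ with relatively compact range, there is a $y$ for which (1.1) has at most countably many solutions.*

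*(e) For each $F\in\mathcal C(X)$ with relatively compact range, there is a $y$ for which all solutions of (1.1) satisfy* (EB).

*Proof.* Proposition 2.1 gives (a)⇒(b), and Corollary 2.3 gives (b)⇒(c). Clearly (c) implies (d) and (e). Each of these implies (a), by Theorem 4.3. △

## 5. Application to overdetermined equations

We now require the unknown in (1.1) to lie in a closed hyperplane $X_0$. The linear part of the equation is then the inclusion $X_0\to X$, a Fredholm operator of index $-1$.

If $X$ has the approximation property and $F\in\mathcal C(X)$, this problem cannot be solvable for every $y$. Indeed, let $\pi$ be a projection onto $X_0$, and choose $S$ of finite rank such that $\pi(I-S)F$ is $\frac12$-Lipschitzian. Then $\Psi=I+\pi(I-S)F$ is a bi-Lipschitzian homeomorphism of $X_0$. The mapping $(I+F)\circ\Psi^{-1}-I$ takes values in the range $E$ of $I-\pi(I-S)$, which is finite dimensional and not contained in $X_0$. Hence $E\cap(I+F)(X_0)$ is a Lipschitzian image of $E\cap X_0$, and so is null in $E$.

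To obtain a surjection under $(N_r)$ with $r<1$, we need the scales $p_{j_n}$ in Proposition 3.4 to decrease no faster than geometrically. For this we use a folding which corrects $m$ rank one errors at once, at a cost logarithmic in $m$. Its construction adapts the Lipschitz truncation by maximal functions of Acerbi and Fusco [1]. We keep the notation of Section 3 and put $\varepsilon_*=10^{-5}$.

**Lemma 5.1.** *Let $B=\sum_{i=1}^mu_i\otimes k_i$, where $m\ge1$, $k_i\in K$ and $\sum\|u_i\|\le\varepsilon_*$. Then there is a folding with linear part $(I+B)^{-1}$, constant $1$, margin $1/(1200m)$ and cost $\lceil\log_2(300m)\rceil$.*

*Proof.* For $u\ne0$, the functional $\xi=\big(u+(\|u\|-u(e))w_0\big)/\|u\|$ satisfies $\xi(e)=1$ and $\|\xi\|\le3$. Moreover
$$u\otimes k=\|u\|\,\xi\otimes k+(\|u\|-u(e))\,w_0\otimes(-k).$$
With $q=2m$, we can therefore write
$$B=\sum_{i=1}^q\alpha_i\,\xi_i\otimes k_i',\qquad k_i'\in K,\quad\xi_i(e)=1,\quad\|\xi_i\|\le3,\quad\alpha_i\ge0,\quad\sum\alpha_i\le3\varepsilon_* .$$
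Put $\beta_i=\alpha_i/(3\varepsilon_*)+1/q$, so that $\sum\beta_i\le2$. Put $\delta_i(y)=d(\xi_i(y),\mathbb Z)$ and
$$G_\Lambda=\Big\{y\in X:\ \sum_{i:\,\delta_i(y)\le\rho}\beta_i\le\Lambda\rho\ \text{ for all }\rho>0\Big\}.$$
For $y\in G_\Lambda$ we have
$$\delta_i(y)\ge\frac1{\Lambda q}\quad(1\le i\le q),\qquad B\Big(y,\frac1{6\Lambda q}\Big)\subset G_{2\Lambda}. \tag{5.1}$$
The inequality follows from $\beta_i\ge1/q$. It implies $\delta_i\ge\delta_i(y)/2$ on the indicated ball, which gives the inclusion.

Fix $y\in X$, and let $\mu$ be the measure on $\mathbb R/\mathbb Z$ obtained by placing the masses $\beta_i$ at the points $-\xi_i(y)$. If $y+\theta e\notin G_{25}$, then $\theta$ is the center of a closed arc of some radius $\rho$ and of $\mu$-measure greater than $25\rho$. By the Vitali covering lemma, all such $\theta$ are covered by the fivefold enlargements of a disjoint family of these arcs. The total length of the enlargements is at most $10\cdot2/25<1$. Hence $y+\theta e\in G_{25}$ for some $\theta\in[0,1)$.

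Let $b=\lceil\log_2(150q)\rceil$, and round $\theta$ down to a multiple of $2^{-b}$. By (5.1), we have shown that
$$\text{for each $y\in X$ there is }\theta\in2^{-b}\mathbb Z\cap[0,1)\text{ with } y+\theta e\in G_{50}. \tag{5.2}$$

Let $\{t\}$ denote the fractional part of $t$, and put
$$s(t,\rho)=\frac12\int_{-1}^1\{t+\rho\lambda\}\,d\lambda\qquad(\rho\ge0).$$
If $d(t,\mathbb Z)>\rho$, then $s(t,\rho)=\{t\}$. For $\rho>0$, the function $s$ is locally Lipschitzian, and both partial derivatives are bounded almost everywhere by $1/\rho$. Define $f:X\to K$ by
$$f(y)=\sum_{i=1}^q\alpha_i\,s\big(\xi_i(y),d(y,G_{100})\big)\,k_i' .$$

We claim that $f$ is $K$-Lipschitzian with constant $\frac12$. Fix $y$ and let $\rho=d(y,G_{100})$. A term with $\delta_i(y)>\rho$ has constant at most $3\alpha_i$ near $y$. If $\rho=0$, all terms are of this kind, by (5.1).

If $\rho>0$, each remaining term has constant at most $5\alpha_i/\rho$ near $y$. Choose $y'\in G_{100}$ with $\|y'-y\|\le2\rho$. The remaining indices satisfy $\delta_i(y')\le7\rho$, so their $\beta_i$ sum to at most $700\rho$ and their $\alpha_i$ to at most $2100\varepsilon_*\rho$. Thus $f$ has constant at most $(9+10500)\varepsilon_*<\frac12$ near every point. This proves the claim.

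Consequently $I+f$ is a bijection of $X$ with a $2$-Lipschitzian inverse $h$. The mapping $h-I=-f\circ h$ takes values in $K$ and is $K$-Lipschitzian with constant $1$. Put $\Omega=(I+f)(G_{50})$. Then $h(\Omega)=G_{50}$, and (5.2) gives the cost.

Finally, let $y\in G_{50}$. By (5.1), the ball $B(y,1/(300q))$ lies in $G_{100}$, and no $\xi_i$ takes an integer value on it. So $I+f$ is affine on this ball, with linear part $I+B$. Since $h$ maps $B(y+f(y),1/(600q))$ into this ball, the linear part and the margin are as stated. △

**Proposition 5.2.** *If $X$ satisfies $(N_r)$ for some $r<1$, then some pair $(H,g)$, with $H\in I+\mathcal C(X)$ and $g$ Lipschitzian, attains $\mathbb R$.*

*Proof.* We may assume that $\frac12<r<1$. For $n\ge0$, define $\varepsilon_n,\eta_n,m_n,b_n$ by
$$\varepsilon_n=2^{-n}\varepsilon_*/3,\qquad6^{n+1}\eta_n^{1-r}=\varepsilon_{n+1},\qquad m_n=\lceil3\cdot6^n\eta_n^{-r}\rceil,\qquad b_n=\lceil\log_2(300m_n)\rceil .$$
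Then $\log m_n$ and $b_n$ are $O(n+1)$. Fix an integer $N$ with
$$N-1\ge\sum_{n\ge0}2^{-n-1}b_n. \tag{5.3}$$

We construct finite sequences of foldings $\mathcal W_n$ with products $I+B_n$, where
$$B_n=\sum_iu_i\otimes k_i,\qquad k_i\in K,\qquad\sum_i\|u_i\|\le\varepsilon_n,\qquad\sum_i\|u_i\|^r\le6^n. \tag{5.4}$$
Let $\mathcal W_0$ consist of $N$ loops from Lemma 4.1, with $\varepsilon$ so small that $(1+\varepsilon)^N-1<\varepsilon_0^r$. Then $\nu(B_0)<\varepsilon_0^r$, which gives (5.4) for $n=0$.

Given $\mathcal W_n$, write
$$(I+B_n)^2-I=B_n(2I+B_n)=\sum_iu_i'\otimes k_i,\qquad\|u_i'\|\le3\|u_i\|.$$
Split this sum as $B'+B''$, where $B'$ consists of the terms with $\|u_i'\|>\eta_n$. There are at most $m_n$ such terms, and their $\|u_i'\|$ sum to at most $3\varepsilon_n\le\varepsilon_*$. Let $\pi_n$ be the folding given by Lemma 5.1 for $B'$ and $m=m_n$, adding zero terms if necessary. Put
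$$\mathcal W_{n+1}=(\mathcal W_n,\mathcal W_n,\pi_n).$$
Its product is $I+(I+B')^{-1}B''$. The terms of $B''$ satisfy
$$\sum\|u_i'\|^r\le3\cdot6^n,\qquad \sum\|u_i'\|\le3\cdot6^n\eta_n^{1-r}=\varepsilon_{n+1}/2 .$$
Since $|B'|\le\frac12$, the Neumann series gives $(I+B')^{-1}(K)\subset2K$. Hence (5.4) holds for $n+1$.

Each $\mathcal W_n$ is an initial segment of the next one. Together they define an infinite sequence of foldings with constant $6W$. We check the hypotheses of Proposition 3.4.

Let $M_n$ be the maximum of $[A]$ over the partial products of $\mathcal W_n$. By (3.2) and (5.4), $M_{n+1}\le(1+\varepsilon_n)M_n$. Hence $M<\infty$.

In each copy of $\mathcal W_0$, reserve the first doubling, and make the other $N-1$ available for allotment. Then $\mathcal W_n$ contains $2^n(N-1)$ available doublings. Its total cost is $\sum_{l<n}2^{n-1-l}b_l$, which is no larger, by (5.3). By induction, each copy of $\pi_n$ can be allotted $b_n$ unused available doublings from the copy of $\mathcal W_{n+1}$ which it ends. Let $j_1<j_2<\cdots$ be the indices of the reserved doublings.

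Let $\lambda_n$ be the sum of $\log(4M/\gamma)$ over the foldings of $\mathcal W_n$. Then
$$\lambda_{n+1}=2\lambda_n+\log(4800Mm_n),$$
so $\lambda_n\le c2^n$ for some $c$. The $l$-th reserved doubling belongs to $\mathcal W_n$ when $l\le2^n<2l$. Therefore $p_{j_l}\ge\exp(-2cl)\ge Q^{-l}$ for a suitable integer $Q\ge2$. Proposition 3.4, with $c_l=Q^{-l}$, now gives a pair attaining
$$C=\Big\{\sum_{l\ge1}\iota_lQ^{-l}:\ \iota_l\in\{0,1\}\Big\}.$$

We finish by adding Cantor sets, a device used by Grinberg [5] for critical values. If $(H_1,g_1)$ attains $C_1$ and $(H_2,g_2)$ attains $C_2$, then $(H_1\circ H_2,\ g_1\circ H_2+g_2)$ attains $C_1+C_2$. The sum of $Q-1$ copies of $C$ is $[0,1]$, so it only remains to attain $\mathbb Z$.

Take a Lipschitzian curve $(\alpha,\beta):\mathbb R\to\mathbb R^2$ whose image contains $\mathbb R\times\mathbb Z$. A polygonal path running at unit speed through all the segments $[-n,n]\times\{l\}$ will do. Put
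$$H(x)=x+\big(\alpha(w_0(x))-w_0(x)\big)e,\qquad g(x)=\beta(w_0(x)).$$
Given $y\in X$ and $l\in\mathbb Z$, choose $s$ with $(\alpha(s),\beta(s))=(w_0(y),l)$. Then $x=y+(s-w_0(y))e$ satisfies $H(x)=y$ and $g(x)=l$. △

**Theorem 5.3.** *Suppose that $X$ satisfies $(N_r)$ for some $r<1$, and let $X_0$ be a closed subspace of finite codimension. Then there is $F\in\mathcal C(X)$ such that $(I+F)(X_0)=X$.*

*Proof.* Let $z_1,\dots,z_d$ be a basis of a complement of $X_0$, and let $\pi$ be the associated projection onto $X_0$. By Lemma 1.1 and Proposition 5.2, there is a pair $(H,g)$ on $X_0$ which attains $\mathbb R$. Applying this $d$ times, we see that
$$x\mapsto\big(H^d(x),\,g(x),\,g(H(x)),\dots,g(H^{d-1}(x))\big)$$
maps $X_0$ onto $X_0\times\mathbb R^d$. The required mapping is
$$F(x)=H^d(\pi x)-\pi x+\sum_{i=1}^dg\big(H^{i-1}(\pi x)\big)z_i.\qquad △$$

Such examples occur among separable reflexive spaces, hence among the Asplund spaces considered in [11].

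**Corollary 5.4.** *For each $2<p<\infty$, the conclusions of Theorems 4.3 and 5.3 hold in some closed subspace $X$ of $\ell_p$.*

*Proof.* We recall why Davie's space satisfies $(N_r)$ with $r<1$. There is a matrix $A=(a_{ij})$ with finitely supported rows such that $A^2=0$, $\sum_i a_{ii}\ne0$, and $\sum_i(\max_j|a_{ij}|)^s<\infty$ for every $s>\frac23$ (see [2] and [9, Theorem 2.d.3]). We may take $A$ real: multiply it by a scalar to make the trace real, and replace each complex entry by its real $2\times2$ block.

Put $\lambda_i=2^{-i}+\max_j|a_{ij}|$ and
$$x_i=\big(a_{ij}(\lambda_j/\lambda_i)^{1/(p+1)}\big)_{j\ge1}\in\ell_p .$$
Since $p/(p+1)>\frac23$, we have $\|x_i\|\le c\lambda_i^{p/(p+1)}$ for some $c$. Hence $\sum\|x_i\|^r<\infty$ for some $r<1$. Let $X$ be the closed span of the $x_i$, and let $x_j^*$ be the coordinate functionals restricted to $X$. The relation $A^2=0$ gives $\sum_jx_j^*(x_i)x_j=0$ for every $i$, whereas $\sum_jx_j^*(x_j)=\sum_j a_{jj}\ne0$. Thus $X$ satisfies $(N_r)$. △

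The hypothesis $r<1$ was used to bound the numbers $m_n$ in Proposition 5.2. We do not know whether the conclusion of Theorem 5.3 holds in every space without the approximation property.
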